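\documentclass{llncs}
\usepackage{amsmath,amssymb}

\title{A Short Proof that Copeland Candidacy Games without Pairwise Ties Have Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a candidacy game, each candidate decides whether to run, has preferences over who wins, and likes winning best. Lang, Maudet, Polukarov and Cohen-Hadria~\cite{LMPC} proved that under the Copeland rule, with an odd number of voters and a fixed tie-breaking order, every such game has a pure Nash equilibrium, for any number of candidates. We use their equilibrium, but replace their case analysis by one chain of inequalities. The proof applies unchanged to an even number of voters if a pairwise tie earns no points. We show that this condition is needed: for every $\alpha\in(0,1]$, if a tie earns $\alpha$ points, then some game with at most six candidates has no pure equilibrium. This answers a question left open in~\cite{LMPC}. We also shorten the proof that, for four candidates and no pairwise ties, every Condorcet-consistent rule guarantees a pure equilibrium.
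\end{abstract}

\section{Introduction}

A candidate who cannot win an election may still decide who does, by entering the race or by withdrawing from it. When candidates care about the result, a voting rule therefore induces a game among them, and one would like to know whether some set of running candidates is stable against such moves.

The study of these games goes back to Dutta {\em et al.}~\cite{DJL01,DJL02}. Brill and Conitzer~\cite{BC15} let the voters be strategic too, Polukarov {\em et al.}~\cite{PORKJ15} examine convergence to equilibria, and Obraztsova {\em et al.}~\cite{OEPR15} attach a cost to running. Cechl\'arov\'a {\em et al.}~\cite{CRSSW} consider a different game, in which parties choose their nominees.

The work closest to ours is that of Lang {\em et al.}~\cite{LMPC}, who ask which common rules guarantee a pure Nash equilibrium. Most of the rules they examine fail once there are enough candidates. Their main positive result is that Copeland, with an odd number of voters, never fails. There is even an equilibrium that elects the winner of the full election; the journal version~\cite{LMPC25} calls such an equilibrium {\em genuine}.\footnote{Proposition numbers, comparisons of proofs and the open question all refer to the arXiv text~\cite{LMPC}, which has the simplest earlier proof known to us. We have not been able to consult the full text of~\cite{LMPC25}.}

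In this paper we give a simpler proof of that result. As in~\cite{LMPC}, let $c$ be the winner when everybody runs, and let only $c$ and the candidates it beats run. If others leave, $c$ still beats everyone present. For entry, the proof in~\cite{LMPC} fixes a newcomer, tracks the points that its arrival can add, and rules out first the incumbents and then the newcomer as winners, with subcases for each. None of these distinctions is needed. After any entries, $c$ has all the points it had in the full election, and no rival has more points than it had there. So $c$ wins again.

The argument shows that what matters is not the parity of the electorate, but that $c$ earns points only from candidates it beats. Lang {\em et al.} remark that their result survives pairwise ties if these earn nothing, and ask about the other ways of scoring a tie. We show that it fails for every value of a tie in $(0,1]$. We also give a shorter proof of their result on Condorcet-consistent rules with four candidates and no pairwise ties.

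Section~\ref{sec:model} sets up the model, and Section~\ref{sec:four} treats four candidates. The main proof is in Section~\ref{sec:copeland} and uses only the definitions. Section~\ref{sec:ties} gives the counterexamples, and Section~\ref{sec:concl} concludes.

\section{Model and preliminaries}\label{sec:model}

We use the model of~\cite{LMPC}, except that the number of voters may be even.

\subsection{Voting rules}

Let $X$ be a set of $m$ potential candidates. A {\em profile} $P$ consists of $n$ votes, each a linear order on $X$. We say that $x$ {\em beats} $y$, and write $x\to y$, if more than half of the votes rank $x$ above $y$. Two distinct candidates are in a {\em pairwise tie} if neither beats the other, which cannot happen when $n$ is odd.

For each nonempty $Y\subseteq X$, a {\em voting rule} selects a winner $w(Y)\in Y$ from the restriction of $P$ to $Y$. A member of $Y$ who beats all the other members is the {\em Condorcet winner} of $Y$. A rule is {\em Condorcet-consistent} if it selects this candidate whenever there is one.

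The {\em Copeland score} of $x$ in $Y$ is
\[
C(x,Y)=|\{y\in Y : x\to y\}|.
\]
For $\alpha\in[0,1]$, the rule {\em Copeland}$^\alpha$~\cite{FHHR09} adds to this score $\alpha$ points for each member of $Y$ in a pairwise tie with $x$. Among the members of $Y$ with the highest total, it selects the first according to a fixed priority order $\rhd$ on $X$. Without pairwise ties all these rules coincide, and we simply speak of {\em Copeland}.

\subsection{Strategic candidacy}

A {\em candidacy game} is given by a profile, a voting rule and, for each $x\in X$, a linear order $\succ_x$ on $X$ with $x$ on top. The players are the candidates, and each chooses whether to run. A {\em state} is the set $Y$ of those who run, and $x$ compares states by applying $\succ_x$ to their winners. We write $abc$ for $\{a,b,c\}$.

A state is a (pure) {\em Nash equilibrium} (NE) if no single candidate obtains a strictly better winner by leaving or joining it. The empty state is not an NE, since anyone can join it and win. An NE $Y$ is {\em genuine} if $w(Y)=w(X)$.

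\section{Four candidates}\label{sec:four}

The next result is Proposition~5 of~\cite{LMPC}. It is proved there by listing the four tournaments on four vertices and splitting the last one into nine cases. We test states of the same kind, but in an order that forces the winners, so that no list is needed.

\begin{proposition}\label{prop:four}
For $m=4$ and a Condorcet-consistent rule, every candidacy game without pairwise ties has an NE.
\end{proposition}

\begin{proof}
Suppose there is no NE. Nobody gains by leaving a state that has a Condorcet winner $x$. So somebody gains by joining it, and this entrant must beat $x$. In particular, $X$ has no Condorcet winner.

The six pairwise contests are thus shared among four candidates who win at most two each. Hence two candidates, say $a$ and $c$ with $a\to c$, win exactly two. Let $b$ be the candidate who beats $a$, and let $d$ be the remaining one. Then only $b$ beats $a$, and only $a$ beats $c$.

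It follows that $b$ gains by joining $ac$ and that $a$ gains by joining $bc$. So $w(abc)$ is neither $a$ nor $c$, that is, $w(abc)=b$. The candidate who gains by joining $ab$ must then be $d$. As $b$ gains by joining $ad$, the winner of $abd$ is neither $b$ nor $a$, that is, $w(abd)=d$. Finally, $b$ gains by joining $acd$ and $a$ gains by joining $bcd$, so
\[
w(X)\succ_b a \qquad\text{and}\qquad w(X)\succ_a c .
\]
Hence $w(X)\in\{b,d\}$. If $w(X)=d$, then $X$ is an NE: $a$ and $b$ would lose by leaving, and the exit of $c$ changes nothing. If $w(X)=b$, then $abc$ is an NE: the exit of $a$ elects $c$, whereas $b\succ_a c$, and moves by $c$ or $d$ change nothing. Either way we have a contradiction. \qed
\end{proof}

\section{More candidates}

From here on we consider the Copeland rules, with no bound on $m$.

\subsection{A positive result: the short proof for Copeland}\label{sec:copeland}

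The following statement contains Proposition~9 of~\cite{LMPC}, together with the remarks made there on the identity of the winner and on Copeland$^0$.

\begin{proposition}[main result]\label{prop:main}
For Copeland$^0$, with any numbers of candidates and voters, every candidacy game has a genuine NE. In particular, this holds for Copeland when $n$ is odd, or more generally when there are no pairwise ties.
\end{proposition}

\begin{proof}
Let $c=w(X)$ and $D=\{c\}\cup\{y\in X : c\to y\}$.

If $c\in Y\subseteq D$, then $c$ beats every other member of $Y$, so $w(Y)=c$.

If $Y\supseteq D$, then every $y\in Y\setminus\{c\}$ satisfies
\[
C(y,Y)\;\le\; C(y,X)\;\le\; C(c,X)\;=\;C(c,Y),
\]
and equality throughout implies $c\rhd y$, because $c=w(X)$. So again $w(Y)=c$.

Thus $D$ gives $c$ its favourite outcome, and no other candidate changes that outcome by leaving or joining. \qed
\end{proof}

The state $D$ and the treatment of exits are taken from~\cite{LMPC}, and a comparison with the full election also appears inside the subcases of that proof. The simplification is to make this comparison at the outset, for all rivals at once. Note that $Y$ is an arbitrary superset of $D$, so the proof gives more than was asked: no group of outsiders can change the winner by joining together.

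\subsection{Negative results: when pairwise ties earn points}\label{sec:ties}

When $\alpha>0$, the two halves of the proof call for different sets $D$. A candidate tied with $c$ must run if $c$ is to keep its full score, and must stay out if $c$ is to be a Condorcet winner. We now show that equilibria may then fail to exist.

We specify only the relation $\to$, and realize it by McGarvey's construction~\cite{McG53}. For each desired arc $x\to y$, take the two votes $x\,y\,L$ and $L'\,x\,y$, where $L$ is any ordering of the other candidates and $L'$ is its reverse. These votes cancel on every pair but $\{x,y\}$. In the resulting profile, $n$ is even, the desired arcs are present, and all other pairs are tied.

\begin{proposition}\label{prop:five}
For Copeland$^\alpha$ with $0<\alpha<1$, there is a candidacy game with five candidates, an even number of voters, and no NE.
\end{proposition}

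\begin{proof}
Let $X=\{0,1,2,3,4\}$, with addition modulo $5$. The arcs are $i\to i+1$, and the priority is $0\rhd1\rhd2\rhd3\rhd4$. The total score of $i$ in $Y$ is
\[
\alpha(|Y|-1)+(1-\alpha)\,[\,i+1\in Y\,]-\alpha\,[\,i-1\in Y\,],
\]
where a bracket is $1$ if its condition holds and $0$ otherwise. If $Y\ne X$ contains two consecutive candidates, then exactly one $i\in Y$ has $i+1\in Y$ and $i-1\notin Y$ (two would require six places on the cycle), and this $i$ wins. In every other nonempty state all scores are equal, and the smallest number wins.

If $i\in Y\subseteq\{i,i+1,i+2\}$ for some $i$, then $i-1$ joins and wins. This disposes of $20$ of the $31$ nonempty states. Give the candidates the preferences on the left below. The table on the right lists a profitable move from each of the other $11$ states, in the notation of~\cite{LMPC}: the winner is in boldface, $x+$ means that $x$ joins, and $x-$ that $x$ leaves.
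\[
\begin{array}{ll}
0:&0\succ2\succ4\succ1\succ3\\
1:&1\succ2\succ0\succ3\succ4\\
2:&2\succ0\succ1\succ3\succ4\\
3:&3\succ0\succ4\succ2\succ1\\
4:&4\succ3\succ0\succ1\succ2
\end{array}
\qquad\qquad
\begin{array}{|c|c|c|}
\hline
\text{ state }&\text{ move }&\text{ new state }\\ \hline
\mathbf{0}13 & 4+ & 01\mathbf{3}4\\
\mathbf{1}24 & 0+ & 012\mathbf{4}\\
0\mathbf{2}3 & 3- & \mathbf{0}2\\
1\mathbf{3}4 & 2+ & \mathbf{1}234\\
02\mathbf{4} & 0- & \mathbf{2}4\\ \hline
\mathbf{0}123 & 1- & 0\mathbf{2}3\\
\mathbf{1}234 & 0+ & \mathbf{0}1234\\
0\mathbf{2}34 & 3- & 02\mathbf{4}\\
01\mathbf{3}4 & 2+ & \mathbf{0}1234\\
012\mathbf{4} & 3+ & \mathbf{0}1234\\ \hline
\mathbf{0}1234 & 1- & 0\mathbf{2}34\\ \hline
\end{array}
\]
So no state is an NE. \qed
\end{proof}

\begin{proposition}\label{prop:six}
For Copeland$^1$, there is a candidacy game with six candidates, an even number of voters, and no NE.
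\end{proposition}

\begin{proof}
Let $X=\{a,b,c,d,e,f\}$, with alphabetical priority and the arcs
\[
c\to a,\qquad d\to b,\qquad e\to c,\qquad f\to c,\qquad f\to d.
\]
Let $c$ rank $a$ last, let $d$ rank $b$ last, and let $c\succ_e d$ and $d\succ_f e$. The total score of $x$ in $Y$ is $|Y|-1$ minus the number of members of $Y$ who beat $x$. Since $\to$ is acyclic, the winner is the alphabetically first member of $Y$ who is unbeaten in $Y$.

Suppose $Y$ is an NE. If $c\notin Y$, then either $a$ is absent and can join and win, or $a$ is the winner and $c$ gains by joining. So $c\in Y$, and $a$ cannot win while $c$ runs. The same argument, applied to $d$ and $b$, now gives $d\in Y$. With $c$ and $d$ running, $a$ and $b$ neither win nor beat anyone, so the winner depends only on $Y\cap\{e,f\}$:
\begin{itemize}
\item if neither $e$ nor $f$ runs, then $c$ wins, and $f$ can join and win;
\item if only $f$ runs, then $f$ wins, and $e$ can join and win;
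\item if both run, then $e$ wins, and $f$ gains by leaving, which elects $d$;
\item if only $e$ runs, then $d$ wins, and $e$ gains by leaving, which elects $c$.
\end{itemize}
In each case $Y$ is not an NE. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

The equilibrium theorem for Copeland rests on two facts: the winner of the full election is a Condorcet winner among the candidates who supply its points, and deleting candidates never raises a score. The table records when an NE is guaranteed for any number of candidates, under a fixed tie-breaking order.

\begin{center}
\begin{tabular}{l|c|c}
 & \ no pairwise ties\ \ & \ pairwise ties allowed\ \\ \hline
Copeland$^0$ & yes & yes\\
Copeland$^\alpha$, $0<\alpha<1$\ \ & yes & no (fails for $m=5$)\\
Copeland$^1$ & yes & no (fails for $m=6$)\\ \hline
\end{tabular}
\end{center}

We do not claim that the two counterexamples have the fewest possible candidates. Another question we leave open is the complexity of deciding whether a given Copeland$^\alpha$ game has an NE when $\alpha>0$.

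\end{document}
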